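\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\enc}{\mathsf{ENC}}
\newcommand{\dec}{\mathsf{DEC}}
\newcommand{\dwc}{d_{\mathrm{wc}}}
\newcommand{\wwc}{w_{\mathrm{wc}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\load}{\operatorname{load}}

\title{Entropy-Achieving Compression with $O(1)$ Probes per Symbol and $O(1)$ Bit Changes per Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-length compression in which every source symbol can be decoded from few codeword bits, and changing one source symbol changes few codeword bits. Either cost alone was known to be achievable as a constant. We show that both can be constant at once, in the worst case, with a deterministic encoder that depends only on the current message. For a Bernoulli source at rate $H(p)+\varepsilon$, decoding a symbol takes $O(\varepsilon^{-2}\log\frac1\varepsilon)$ probes, an update changes $O(\log\frac1\varepsilon)$ bits, and the error probability is exponentially small. Constant costs are also achieved for every stationary ergodic source on a finite alphabet, at any rate above its entropy rate. The update cost counts the bits that change, and not the bits read in order to find them.

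The main tool is a history-independent rule for assigning any small set of keys to bins of a bounded-degree expander, under which an insertion or deletion moves a bounded number of keys.
\end{abstract}

\section{Introduction}

Let $X^n$ be a message over a finite alphabet $\mathcal X$. The basic case is that of independent Bernoulli($p$) bits. A fixed-length scheme of rate $R$ is given by an encoder $\enc:\mathcal X^n\to\{0,1\}^{\lfloor nR\rfloor}$ and a decoder $\dec$, and its error probability is
\[
P_e=\Pr[\dec(\enc(X^n))\neq X^n].
\]
We want $P_e\to0$ at a rate close to the entropy,\footnote{Logarithms are binary unless written $\ln$. We write $H(\cdot)$ for the binary entropy function, $|x|$ for Hamming weight, $\dist$ for Hamming distance, and $[N]=\{1,\dots,N\}$.} together with two kinds of locality.
\begin{itemize}
\item \textbf{Local decodability.} The scheme has worst-case local decodability $\dwc$ if every symbol of $\dec(c)$ can be computed by probing at most $\dwc$ bits of $c$.
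\item \textbf{Write locality.} The worst-case write locality is
\[
\wwc=\max_{\dist(x,x')=1}\dist\big(\enc(x),\enc(x')\big).
\]
It is the number of stored bits that must be rewritten when one symbol is replaced. The maximum ranges over all messages, typical or not.
\end{itemize}
Write locality is the smoothness of Montanari and Mossel~\cite{mm} and the update efficiency of~\cite{mcw14}. The update efficiency defined in~\cite{vt,vct} is larger, because it also counts the bits read by the updater.

Near the entropy, the constructions of~\cite{mcw15} and~\cite{mm} yield
\[
(\dwc,\wwc)=(O(1),O(\log n))\ \text{ and }\ (O(\log n),O(1)),
\]
respectively, as observed in~\cite{vt}. Vatedka, Chandar and Tchamkerten~\cite{vct} brought both costs down to $O(\log\log n)$, reads included, with a codeword that depends on the order of past updates. They also proved an $\Omega(\log\log n)$ converse under structural assumptions, one of which is that the codeword is a function of the current message.

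To our knowledge, it has remained open whether a smooth encoder of nontrivial rate and vanishing error can be locally decodable with a constant number of probes. We show that
\[
(\dwc,\wwc)=(O(1),O(1))
\]
is achievable at every rate above the entropy. The proof reduces compression to the storage of a sparse sequence, and reduces that to an allocation problem on a bipartite graph.

\subsection{Prior work}

Locally decodable source codes were studied by Makhdoumi \emph{et al.}~\cite{mhmp}, who showed that a linear encoder with constant $\dwc$ cannot compress. Mazumdar \emph{et al.}~\cite{mcw15} achieved constant $\dwc$ by coding short blocks and storing the residual in the static structure of Buhrman \emph{et al.}~\cite{bmrv}. Sources with memory were treated in~\cite{tbw}. Vatedka and Tchamkerten~\cite{vt} obtained decoding and update costs $O(\varepsilon^{-2}\log\frac1\varepsilon)$ \emph{on average} over the source.

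On the allocation side, Feldman, Friedman and Pippenger~\cite{ffp} showed that keys arriving and departing in an expander can be matched without ever being moved. Their matching depends on the history. History-independent hash tables~\cite{bg,nsw} move a constant number of keys in expectation over the hash functions. For deterministic history-independent assignment with no spare capacity, Berger \emph{et al.}~\cite{bkptw} obtained polylogarithmically many moves in the worst case.

Few changes and fast queries can be incompatible even when reads are free. For deterministic linear-space dictionaries over a quadratic universe, constant-time lookups force polynomially many changed cells per insertion~\cite{yz}.

\section{Contributions}

We first explain where the difficulty lies.

\subsubsection{Non-vanishing error}
Coding constant-length blocks separately makes both costs constant, but loses a constant fraction of the blocks. These atypical blocks must be stored elsewhere, in shared locations that a constant number of probes can reach.

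\subsubsection{Codewords that depend on history}
If the codeword may depend on earlier updates, an atypical block can be given a location by~\cite{ffp} and keep it. The result is not an encoder in the usual sense, since two copies of the same file need not have the same compressed form. An encoder must choose the locations for all messages at once, so that neighboring messages receive almost the same choice.

\subsubsection{Encoders with bounded dependence}
The usual way to make $\wwc$ small is to use a sparse graph between message bits and codeword bits. However, if each codeword bit depends on boundedly many message bits and $\dwc$ is bounded, then the error probability of a symbol is either zero or bounded away from zero~\cite{vct}. Our encoder therefore needs long-range dependence, although each single update may change only a few bits.

Our main result is the following.

\begin{theorem}\label{thm:iid}
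Fix $p\in(0,1)$. For every $\varepsilon\in(0,\frac12)$ and all sufficiently large $n$, there is a deterministic scheme for the Bernoulli($p$) source with
\[
(R,\dwc,\wwc)=\Big(H(p)+\varepsilon,\;O\big(\tfrac1{\varepsilon^2}\log\tfrac1\varepsilon\big),\;O\big(\log\tfrac1\varepsilon\big)\Big),
\]
where the implied constants depend only on $p$. The probes are nonadaptive, and $P_e\le e^{-cn}$ for some $c=c(p,\varepsilon)>0$. Given a graph with $O(n)$ edges that is fixed in advance, encoding takes time polynomial in $n$ for fixed $p$ and $\varepsilon$.
\end{theorem}

For $p\ne\frac12$, a linear encoder of this rate with vanishing error needs $\wwc=\Omega(\log\frac1\varepsilon)$ even if its decoder reads the whole codeword~\cite{su}. Thus our write locality has the order of the best syndrome codes.

Constant locality also holds for individual sequences. Define the $k$th order empirical entropy of $x\in\mathcal X^n$ by
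\[
H_k(x)=\frac1n\min_W\sum_{i=k+1}^n\log\frac1{W(x_i\mid x_{i-k},\dots,x_{i-1})},
\]
where $W$ ranges over all conditional distributions.

\begin{theorem}\label{thm:universal}
For every finite alphabet $\mathcal X$, integer $k\ge0$ and $\varepsilon>0$, there is a constant $C$ with the following property. For every $R\ge0$ and all sufficiently large $n$, there is a deterministic scheme of rate $R+\varepsilon$ with $\dwc,\wwc\le C$ that correctly decodes every $x$ with $H_k(x)\le R$. For any two such sequences,
\[
\tfrac1C\dist(x,x')\le\dist\big(\enc(x),\enc(x')\big)\le C\dist(x,x').
\]
Consequently, every stationary ergodic source on $\mathcal X$ can be compressed at any rate above its entropy rate with $P_e\to0$ and $\dwc,\wwc=O(1)$.
\end{theorem}

In particular, for $p\le\frac12$, the whole Hamming ball of radius $pn$ embeds with bounded distortion into a cube of dimension $(H(p)+\varepsilon)n$, and the inverse map is locally computable.

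Both theorems rest on a representation of sparse sequences whose two costs are absolute constants.

\begin{lemma}\label{lem:sparse}
For all integers $1\le s\le N$ there is a map $E:\{0,1\}^N\to\{0,1\}^M$, with $M=O((s/N)^{1/4}N)$, such that:
\begin{enumerate}
\item[(a)] Flipping one bit of any $y$ changes at most $576$ bits of $E(y)$.
\item[(b)] If $|y|\le s$, each $y_v$ is recovered by $72$ nonadaptive probes to $E(y)$. Each bit of $E(y)$ is probed for at most $\lceil\sqrt{N/s}\,\rceil$ positions $v$.
\item[(c)] Given a fixed graph with $8N$ edges, $E$ is computable in time polynomial in $N$.
\end{enumerate}
\end{lemma}

The lemma follows from a general allocation theorem. Suppose that each \emph{key} $v\in[N]$ has $D$ distinct \emph{bins} $c_1(v),\dots,c_D(v)$. The pair $(v,a)$ is an \emph{edge}, joining $v$ to $c_a(v)$. For a set $U$ of keys, let $\Gamma(U)$ be the set of all their bins.

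\begin{theorem}\label{thm:alloc}
Let $s,q\ge1$ be integers such that
\begin{equation}\label{eq:expansion}
q\,|\Gamma(U)|\ge4D\,|U|\qquad\text{whenever }|U|\le2s.
\end{equation}
Then every $S\subseteq[N]$ with $|S|\le s$ can be given a set of edges $L(S)$ such that:
\begin{enumerate}
\item[(a)] The keys that meet $L(S)$ are exactly those in $S$.
\item[(b)] Every bin meets at most $q$ edges of $L(S)$.
\item[(c)] If $|S\triangle S'|=1$, then $|L(S)\triangle L(S')|\le4D$.
\end{enumerate}
\end{theorem}

Place each key of $S$ in the first bin to which $L(S)$ joins it. This assignment depends only on $S$, and an insertion or deletion moves at most $4D$ keys, however large $s$ is.

For the reads made during an update, we have the following bound.

\begin{corollary}\label{cor:reads}
Fix $p$, $\varepsilon$ and $\alpha>0$. The rate and localities of Theorem~\ref{thm:iid} can be achieved with $P_e\le n^{-\alpha}$ and, given the graphs, encoding time $n(\log n)^{O(1)}$. Whenever the current message is decoded correctly, an update can be carried out by reading $O(\log n)$ bits and writing at most $\wwc$ bits.
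\end{corollary}

\noindent\emph{Remark:} When reads are charged, we do not improve on the $O(\log\log n)$ update efficiency of~\cite{vct}, and we do not decide the conjectures made there. Our results show that a converse growing with $n$ must charge for reads, even if the codeword is required to be a function of the message.

\section{Achievability}

As in~\cite{mcw15,vct}, we code short blocks separately and collect what does not fit in a sparse sequence. We prove Theorems~\ref{thm:iid} and~\ref{thm:universal} from Lemma~\ref{lem:sparse}, and then derive the lemma from Theorem~\ref{thm:alloc}.

\subsection{Proof of Theorem~\ref{thm:iid}}

Write $H=H(p)$. A block of length $b$ will be represented by a prefix of a low-density syndrome, whose length varies slowly with the block. Set
\[
r=\lceil(H+\varepsilon/2)b\rceil,\qquad\lambda=\lceil\log(2b^2)\rceil.
\]
Throughout, $b$ exceeds a suitable constant depending on $p$.

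\subsubsection{The matrix}
Choose $\kappa=\kappa(p)$ with $\kappa H\ge4$ and $H(\frac1{2\kappa})\le H/4$. Let $A$ be a $2b\times b$ matrix over $\mathbb F_2$ with independent Bernoulli($\rho$) entries, where $\rho=\kappa(\ln b)/b$. Let $A_t$ consist of its first $t$ rows. For $z\ne0$,
\begin{equation}\label{eq:kill}
\Pr[A_tz=0]=\Big(\frac{1+(1-2\rho)^{|z|}}2\Big)^t.
\end{equation}
Call $z\neq 0$ \emph{short} if $|z|\le b/(2\kappa)$, and \emph{long} otherwise. For long $z$ we have $(1-2\rho)^{|z|}\le1/b$, and therefore
\begin{equation}\label{eq:long}
\Pr[A_tz=0]\le8\cdot2^{-t}\qquad(t\le2b).
\end{equation}

Let $\mathcal G$ be the event that $A_rz\ne0$ for all short $z$, that $A$ is injective, and that every column has weight at most $12\kappa\ln b$. We check that $\Pr[\mathcal G]\ge\frac12$.
\begin{itemize}
\item If $2\rho|z|\le1$, then \eqref{eq:kill} with $t=r$ is at most $e^{-\rho|z|r/2}\le b^{-2|z|}$. The sum over these $z$ is $O(1/b)$.
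\item If $2\rho|z|>1$, it is at most $2^{-r/2}\le2^{-Hb/2}$. There are at most $2^{Hb/4}$ short vectors.
\item By \eqref{eq:long}, some long $z$ has $Az=0$ with probability at most $8\cdot2^{-b}$.
\item By the Chernoff bound, each column is too heavy with probability at most $b^{-2}$.
\end{itemize}

\subsubsection{The prefix length}
Assume $\mathcal G$. Let $\tau(y)\le2b$ be the least $t$ such that $A_ty$ determines $y$ among the words of weight $|y|$. Define
\[
\ell(x)=\max\Big\{r,\ \max_{y\in\{0,1\}^b}\big(\tau(y)-\lambda\dist(x,y)\big)\Big\}.
\]
Then $\tau(x)\le\ell(x)\le2b$, and flipping a bit of $x$ changes $\ell(x)$ by at most $\lambda$.

Fix $x$ with $H(|x|/b)\le H+\varepsilon/4$. If $\mathcal G$ holds and $\ell(x)>r$, there are $j\ge0$, a word $y$ at distance $j$ from $x$, and a word $y'\ne y$ of weight $|y|$, such that $r+\lambda j<2b$ and $A_{r+\lambda j}(y+y')=0$. The vector $y+y'$ must be long. There are at most $b^j$ choices of $y$, and at most
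\[
\binom b{|y|}\le b^j\binom b{|x|}\le b^j\,2^{(H+\varepsilon/4)b}
\]
choices of $y'$. By \eqref{eq:long},
\[
\Pr_A[\mathcal G,\ \ell(x)>r]\le8\cdot2^{-\varepsilon b/4}\sum_{j\ge0}\frac{b^{2j}}{2^{\lambda j}}\le16\cdot2^{-\varepsilon b/4}.
\]
By concavity of the entropy function and Hoeffding's inequality, a source block violates the condition on $x$ with probability at most $2e^{-c_p\varepsilon^2b}$, where $c_p>0$. Averaging over the source, we can fix a matrix in $\mathcal G$ for which
\begin{equation}\label{eq:overflow}
\Pr[\ell(X^b)>r]\le2e^{-c_p\varepsilon^2b}+32\cdot2^{-\varepsilon b/4}.
\end{equation}

Let $\delta=c_0\varepsilon^4$ for a small absolute constant $c_0$. Choose $b=O(\varepsilon^{-2}\log\frac1\varepsilon)$ so that \eqref{eq:overflow} is at most $\delta/2$ and $1+2\lceil\log(2b+1)\rceil\le\varepsilon b/8$.

\subsubsection{Encoding}
Cut the message into $\lfloor n/b\rfloor$ blocks, and store the remaining symbols uncoded. For each block $x$, store $|x|$, $\ell(x)$ and $A_rx$ in a header of fixed length. Define its overflow $e(x)\in\{0,1\}^{2b}$ by
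\[
e(x)_t=\begin{cases}(Ax)_t&\text{if }r<t\le\ell(x),\\0&\text{otherwise.}\end{cases}
\]
Concatenate the overflows into a sequence of length $N=2b\lfloor n/b\rfloor$, and store it by Lemma~\ref{lem:sparse} with $s=\lceil\delta N\rceil$. For small $c_0$ and large $n$, this takes at most $\varepsilon n/4$ bits. The total length is at most $(H+\varepsilon)n$.

\subsubsection{Analysis}
Suppose that at most a fraction $\delta$ of the blocks have $\ell(x)>r$. By Hoeffding's inequality, this fails with probability at most $\exp(-\delta^2\lfloor n/b\rfloor/2)$. The overflow sequence then has weight at most $s$. The decoder reads a block's header and recovers its overflow, using $O(b)$ nonadaptive probes. It now knows $|x|$ and $A_{\ell(x)}x$, which determine $x$.

Flipping any bit of any message changes $O(\log b)$ bits of one header. It changes at most $12\kappa\ln b+\lambda$ bits of the overflow sequence, and each of these costs at most $576$ codeword bits. Hence $\wwc=O(\log b)=O(\log\frac1\varepsilon)$. The block maps are tables of size independent of $n$, so the running time follows from Lemma~\ref{lem:sparse}(c). \qed

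\subsubsection{Proof of Corollary~\ref{cor:reads}}
Apply Theorem~\ref{thm:iid} separately to segments with lengths between $n_0$ and $2n_0$, where $n_0=\lceil(\alpha+1)(\ln n)/c\rceil$. The union bound gives $P_e\le n^{-\alpha}$. The updater decodes one segment, replaces the symbol, encodes again, and writes the bits that differ. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}

Here the blocks may have very different entropies. We give them variable-length descriptions and pack these into a common table. Put $Q=\log|\mathcal X|$. We may assume $Q\ge1$, $R\le Q$ and $\varepsilon<1$. We choose, in order, a small constant $\gamma>0$, the integer $J=\lceil5/\gamma^2\rceil$, a large integer $\beta$, and a block length $b$ much larger than $\beta$. All depend only on $\mathcal X$, $k$ and $\varepsilon$.

\subsubsection{Chunks}
Describe a block $z$ by its first $k$ symbols, its $(k+1)$-gram counts, and its index among the blocks sharing these data. Each such block has probability $2^{-bH_k(z)}$ under the optimal $W$ for $z$, given its first $k$ symbols. The description is therefore self-delimiting and has length at most $bH_k(z)+O(\log b)$. Using the optimal $W$ for the whole message $x$ in every block shows that $\sum_zbH_k(z)\le nH_k(x)$.

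Give each block $t=\lceil2bQ/\beta\rceil$ \emph{chunks} of $\beta$ bits. Write its description, padded with zeros, into as many of the first chunks as it needs, and call these \emph{present}. The total number $K=t\lfloor n/b\rfloor$ of chunks satisfies $nQ\le K\beta\le3nQ$. If $H_k(x)\le R$ and $b$ is large enough, the number of present chunks is at most
\[
m=\lceil(R+\varepsilon/4)n/\beta\rceil\le2K.
\]

\subsubsection{Packing}
The table has $m$ slots of $\beta$ bits. Choose maps $\pi_1,\dots,\pi_J:[K]\to[m]$ such that, for any set of at least $\gamma K$ chunks and any set of at least $\gamma K$ slots, some $\pi_j$ sends one of these chunks to one of these slots. Independent random maps fail with probability at most $2^{3K}e^{-J\gamma^2K/2}<1$.

In round $j=1,\dots,J$, each present chunk $v$ that is not yet placed applies to slot $\pi_j(v)$. Each free slot accepts its smallest applicant, if it has any. At the end, no $\pi_j$ sends an unplaced present chunk to a free slot. If at most $m$ chunks are present, there are at least as many free slots as unplaced present chunks. Hence fewer than $\gamma K$ present chunks remain unplaced.

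The codeword has four parts:
\begin{itemize}
\item the table, with zeros in the free slots;
\item a label for each chunk, giving the round in which it was placed or stating that it is absent or unplaced;
\item the sequence of length $N=K\beta$ that holds the unplaced present chunks in their own positions and zeros elsewhere, stored by Lemma~\ref{lem:sparse} with $s=\lceil\gamma N\rceil$;
\item the last $n\bmod b$ symbols, uncoded.
\end{itemize}
The third part takes at most $\varepsilon n/4$ bits if $\gamma$ is small. The labels take $K\lceil\log(J+2)\rceil\le\varepsilon n/4$ bits if $\beta$ is large. The rate is thus at most $R+\varepsilon$.

\subsubsection{Analysis}
To decode a block, read its $t$ labels and fetch each present chunk from the indicated place. This takes a constant number of probes, and is correct whenever $H_k(x)\le R$.

To bound $\wwc$ we track one difference through the rounds, as in~\cite{bkptw}. Compare two runs, the second having one more present chunk. We claim that before each round, the second run has either one extra unplaced chunk or one fewer free slot, and that the unplaced chunks and free slots otherwise agree.

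Indeed, an extra chunk that applies to an occupied slot remains extra. If it applies to a free slot, it either is the only applicant and uses up the slot, or competes with the other run's winner, and the loser becomes the extra chunk. A missing slot either receives no applicants and remains missing, or leaves the chunk it would have accepted as the extra chunk. This proves the claim.

In each round the runs thus differ at no more than one slot, so at most $2J+1$ labels differ in total. Replacing a symbol alters the presence or contents of at most $t$ chunks. By Lemma~\ref{lem:sparse}(a), $\wwc=O(tJ\beta)$. The upper bound on distances follows from the triangle inequality.

For the lower bound, let $H_k(x),H_k(x')\le R$. Each block on which $x$ and $x'$ differ has a decoder that, run on $\enc(x)$, probes a bit where the two codewords differ. Each bit is probed in this way for at most $\lceil\gamma^{-1/2}\rceil$ blocks. Hence $\dist(x,x')\le b\lceil\gamma^{-1/2}\rceil\dist(\enc(x),\enc(x'))$.

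Finally, consider a stationary ergodic source and let $R$ exceed its entropy rate. Choose $k$ such that the conditional entropy of $X_{k+1}$ given $X^k$ is less than $R$. Take the true conditional law for $W$ in the definition of $H_k$. The ergodic theorem gives $\Pr[H_k(X^n)\le R]\to1$. \qed

\subsection{A data structure with constant probes and bit changes for sparse sequences}

We prove Lemma~\ref{lem:sparse} by applying Theorem~\ref{thm:alloc} with $D=q=8$. The keys are the positions of the sequence.

\subsubsection{The graph}
Take eight groups of $m_0=\lceil120\sqrt{Ns}\,\rceil$ bins. Each key independently chooses a uniform bin in every group. Reveal the $8t$ choices of a fixed set of $t$ keys one at a time. Each repeats an earlier choice with conditional probability at most $t/m_0$. For $t\le5s$, the probability that some set of $t$ keys has fewer than $6t$ bins is therefore at most
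\[
\Big(\frac{eN}t\Big)^t2^{8t}\Big(\frac t{m_0}\Big)^{2t}=\Big(\frac{256\,eNt}{m_0^2}\Big)^t\le4^{-t}.
\]
Summing over $t$, we can fix a graph with
\begin{equation}\label{eq:six}
|\Gamma(U)|\ge6|U|\qquad\text{whenever }|U|\le5s.
\end{equation}
Split each bin into as few bins as possible of degree at most $\Delta=\lceil\sqrt{N/s}\,\rceil$. This preserves \eqref{eq:six}, which implies \eqref{eq:expansion}. The number of bins is now at most $8m_0+8N/\Delta=O(\sqrt{Ns})$.

\subsubsection{Encoding}
Each bin stores a list of at most eight of its neighbors, using a Kautz--Singleton code~\cite{ks}. Let $P$ be the least prime with $P\ge\max\{9,\sqrt\Delta\}$. Assign distinct polynomials of degree at most one over $\mathbb F_P$ to the neighbors of the bin. The bin has $9P$ bits, and the \emph{pattern} of a neighbor with polynomial $g$ consists of the nine positions $(i,g(i))$, $0\le i\le8$. Two patterns share at most one position, so eight patterns never cover a ninth.

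Given $y$, let $S$ consist of the first $s$ positions in its support, or the whole support if $|y|\le s$. In each bin, set to one the patterns of the keys joined to it by $L(S)$, and set all other bits to zero. This defines $E(y)$. Its length is $O(\sqrt{Ns}\sqrt\Delta)=O((s/N)^{1/4}N)$.

\subsubsection{Local decoding}
To recover $y_v$, probe the pattern of $v$ in each of its eight bins. Output one if and only if some pattern is all ones. By Theorem~\ref{thm:alloc}(a),(b), this happens exactly when $v\in S$. A bit is probed only for neighbors of its bin. This proves part (b).

\subsubsection{Bit changes}
Flipping a bit of $y$ changes $S$ by at most one deletion followed by at most one insertion. Each changes at most $4D=32$ edges of $L(S)$, and each edge accounts for at most nine bits. The total is at most $576$, which proves part (a). Part (c) is proved in Section~\ref{sec:time}.

\section{History-independent allocation in expanders}

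A natural approach to Theorem~\ref{thm:alloc}, similar to the iterative construction of~\cite{bmrv}, is to give priority to the keys all of whose bins are crowded, and to repeat this on the resulting smaller set. There are two obstacles. One insertion can make many keys crowded at once, so changes can multiply from layer to layer. Even a single change per layer is too many, because the number of layers is unbounded.

We overcome the first obstacle with a measure of crowding that responds to a unit change of its input in at most one coordinate. We overcome the second by arranging that a unit change either alters a priority or passes to the next layer, but never does both.

\subsection{Shortfalls}

A \emph{claim vector} is a vector $h\in\{0,\dots,D\}^N$ with $\|h\|_1\le sD$. Key $v$ claims its first $h(v)$ bins. Let $\load_h(c)$ be the number of keys that claim bin $c$, and let
\[
\phi_h(c)=\max\{q-\load_h(c),0\}
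\]
be its free capacity. Imagine that every key, whether or not it makes a claim, asks for $3D$ units of free capacity. The excess demand of a set $U$ of keys is
\[
F_h(U)=3D|U|-\sum_{c\in\Gamma(U)}\phi_h(c).
\]
Since $\Gamma(U\cup V)=\Gamma(U)\cup\Gamma(V)$ and $\Gamma(U\cap V)\subseteq\Gamma(U)\cap\Gamma(V)$,
\begin{equation}\label{eq:super}
F_h(U\cup V)+F_h(U\cap V)\ge F_h(U)+F_h(V).
\end{equation}
By \eqref{eq:expansion}, every $U$ with $|U|\le2s$ satisfies
\begin{equation}\label{eq:small}
F_h(U)\le3D|U|-q|\Gamma(U)|+\|h\|_1\le\|h\|_1-D|U|.
\end{equation}

The demands of all $N$ keys generally cannot be met together, so we consider small sets only. For $0\le v\le N$, define
\begin{equation}\label{eq:Phi}
\Phi_h(v)=\max\{F_h(U):U\subseteq[v],\ |U|\le2s\}.
\end{equation}
The \emph{shortfall} of key $v$ is the nonnegative integer
\[
\sigma_h(v)=\Phi_h(v)-\Phi_h(v-1).
\]
Taking increments along a fixed order is Edmonds' greedy construction~\cite{edmonds}. The use of unions of small extremal sets in the next proof goes back to~\cite{ffp}.

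A \emph{unit step} increases one coordinate of a vector by one.

\begin{lemma}\label{lem:shortfall}
For every claim vector $h$:
\begin{enumerate}
\item[(i)] $\|\sigma_h\|_1\le\|h\|_1$.
\item[(ii)] If every bin of $v$ has load at least $q$, then $\sigma_h(v)\ge3D$.
\item[(iii)] If a claim vector $h'$ is obtained from $h$ by a unit step, then $\sigma_{h'}$ equals $\sigma_h$ or is obtained from it by a unit step.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $F_h(\emptyset)=0$, inequality \eqref{eq:small} shows that every maximizer in \eqref{eq:Phi} has at most $s$ elements.

(i) The shortfalls sum to $\Phi_h(N)$, which is at most $\|h\|_1$ by \eqref{eq:small}.

(ii) Let $U$ attain $\Phi_h(v-1)$. Then $|U\cup\{v\}|\le s+1\le2s$. The bins of $v$ have no free capacity, so $F_h(U\cup\{v\})=F_h(U)+3D$.

(iii) The step raises the load of a single bin $c$ by one. If $\phi_h(c)=0$, nothing changes. Otherwise,
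\[
F_{h'}(U)=F_h(U)+\mathbf 1\{c\in\Gamma(U)\}.
\]
Let $\psi(v)=\Phi_{h'}(v)-\Phi_h(v)$. All values are integers, so $\psi(v)\in\{0,1\}$, and $\psi(v)=1$ exactly when some $U$ attaining $\Phi_h(v)$ has $c\in\Gamma(U)$.

Suppose that $U$ is such a set and $v<N$. Let $V$ attain $\Phi_h(v+1)$. As $U\cap V\subseteq[v]$, we have $F_h(U\cap V)\le F_h(U)$. By \eqref{eq:super}, $F_h(U\cup V)\ge F_h(V)$. Moreover $|U\cup V|\le2s$. Thus $U\cup V$ attains $\Phi_h(v+1)$, and $\psi(v+1)=1$.

Hence $\psi$ is nondecreasing, takes values in $\{0,1\}$, and starts at $\psi(0)=0$. Its increments are the coordinates of $\sigma_{h'}-\sigma_h$. At most one of them is nonzero, and that one equals one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alloc}}

\subsubsection{Layers and ranks}
Starting from any claim vector $h_0$, define for $j\ge0$
\[
\sigma_j=\sigma_{h_j},\qquad h_{j+1}(v)=\min\big\{D,\lfloor\sigma_j(v)/2\rfloor\big\}.
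\]
By Lemma~\ref{lem:shortfall}(i), $\|h_{j+1}\|_1\le\|h_j\|_1/2$. So each $h_j$ is a claim vector, and $h_j$ and $\sigma_j$ vanish for $j>\log(sD)$.

Say that edge $(v,a)$ is \emph{promoted at layer $j$} if
\[
\sigma_j(v)\ge2D+a.
\]
Its \emph{rank} is the least $j\ge0$ at which it is not promoted. Thus the first $2D$ units of a shortfall control the next layer, and the following $D$ units control the ranks.

Given $S$, set $h_0(v)=D$ for $v\in S$ and $h_0(v)=0$ otherwise. Call an edge \emph{eligible} if its key belongs to $S$. Each bin selects its $q$ eligible edges of highest rank, or all of them if it has fewer. Ties are broken by key number. Let $L(S)$ be the set of selected edges. Property (b) is immediate, and only keys of $S$ meet $L(S)$.

Keys outside $S$ take part in the layers like all others. This is essential, because it means that $S$ influences the ranks only through $h_0$.

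\subsubsection{Every key is placed}
We first observe that
\begin{equation}\label{eq:claims}
(u,a)\text{ eligible with rank at least }j\ \Longrightarrow\ h_j(u)=D.
\end{equation}
For $j=0$ this holds because $u\in S$. For $j\ge1$ the edge is promoted at layer $j-1$, so $\sigma_{j-1}(u)>2D$.

Let $v\in S$, and let $j$ be the rank of $(v,D)$. Whenever $(v,D)$ is promoted, so are the other edges of $v$. All of them therefore have rank at least $j$.

Since $(v,D)$ is not promoted at layer $j$, we have $\sigma_j(v)<3D$. By Lemma~\ref{lem:shortfall}(ii), some bin $c$ of $v$ has $\load_{h_j}(c)<q$. By \eqref{eq:claims}, every eligible edge at $c$ of rank at least $j$ contributes to this load. There are thus fewer than $q$ such edges, and $c$ selects all of them, including the one from $v$. This proves (a).

\subsubsection{Few edges change}
We claim that a unit step in $h_0$ changes the rank of at most one edge.

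Suppose that the step causes a unit step in $h_j$ and changes no promotion before layer $j$. This is true for $j=0$. If $\sigma_j$ is unchanged, nothing further changes. Otherwise, by Lemma~\ref{lem:shortfall}(iii), a single value $\sigma_j(u)$ increases from some $t$ to $t+1$. There are two cases.
\begin{itemize}
\item If $t<2D$, no promotion at layer $j$ changes. Either $h_{j+1}$ is unchanged and we are done, or it makes a unit step and we continue with $j+1$.
\item If $t\ge2D$, then $h_{j+1}(u)=D$ both before and after the step, so all later layers are unchanged. At layer $j$, only the promotion of $(u,t+1-2D)$ changes, if that edge exists.
\end{itemize}
The layers eventually vanish, so at most one promotion changes in total. This proves the claim.

Now let $S'=S\cup\{v\}$ with $v\notin S$ and $|S'|\le s$. The initial claim vectors of $S$ and $S'$ are connected by $D$ unit steps through claim vectors. Hence at most $D$ edges change rank. In addition, the $D$ edges of $v$ become eligible. Make these at most $2D$ changes one at a time. Each affects the selection of a single bin, where at most one edge enters and at most one leaves. Therefore $|L(S)\triangle L(S')|\le4D$, which is (c). \qed

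\subsection{Computing the allocation}\label{sec:time}

It remains to prove Lemma~\ref{lem:sparse}(c). There are $O(\log(2s))$ layers, so it suffices to compute $\Phi_h$ in polynomial time when $D=q=8$ and \eqref{eq:six} holds.

Let $B$ be the set of bins of positive load, so that $|B|\le8s$. Start with $Z=\emptyset$. As long as some key outside $Z$ has at least four bins in $B\cup\Gamma(Z)$, add it to $Z$. Each addition enlarges $B\cup\Gamma(Z)$ by at most four. While $|Z|\le5s$, \eqref{eq:six} gives $6|Z|\le8s+4|Z|$. The process therefore stops with $|Z|\le4s$.

Let $|U|\le2s$ and $V=U\setminus Z$. Each key of $V$ has at most three bins in $B\cup\Gamma(Z)$. By \eqref{eq:six}, at least $3|V|$ bins of $\Gamma(V)$ lie outside this set, and each has free capacity $8$. Hence
\[
F_h(U)-F_h(U\cap Z)\le24|V|-8\cdot3|V|=0.
\]
So the maximum in \eqref{eq:Phi} is attained inside $Z$. By \eqref{eq:six}, inequality \eqref{eq:small} holds for all subsets of $Z$, so those with more than $2s$ elements have negative value. The size constraint can thus be dropped:
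\[
\Phi_h(v)=\max_{U\subseteq Z\cap[v]}F_h(U).
\]

Consider the network in which a source feeds each key of $Z\cap[v]$ with capacity $3D$, keys feed their bins with unlimited capacity, and each bin $c$ feeds a sink with capacity $\phi_h(c)$. By the max-flow min-cut theorem, $\Phi_h(v)$ equals $3D|Z\cap[v]|$ minus the value of a maximum flow. This is computable in polynomial time. \qed

\end{document}
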